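# The Exact Price of Time Reversibility for Learning Automata in Slowly Switching Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learning automaton is time reversible if its states form a reversible Markov chain in every fixed environment. Every random walk on a tree is of this kind, including the hierarchical solution to the stochastic point location (SPL) problem. This paper determines how well such automata can track a changing environment. The environment switches, at a small rate $\rho$, among finitely many known and distinct response laws with finite alphabets and positive probabilities. The automaton chooses its actions and must display the current environment. We prove that, as $\rho\to0$, the least error probability of a reversible automaton with $\rho^{-\gamma}$ states, $0<\gamma\le1$, is asymptotic to $\rho\ln(1/\rho)\sum w_{ab}[(1-\gamma)/R_{ab}+\gamma/D_{ab}]$. The value for $\gamma=0$ is attained with polylogarithmically many states. Here $\rho w_{ab}$ is the frequency of switches from $a$ to $b$, $D_{ab}$ is a Kullback–Leibler divergence, and $R_{ab}$ is a new divergence given by a finite concave program. We show that $D_{ab}/e\le R_{ab}\le D_{ab}$, so reversibility costs at most a factor $e$, and this factor is sharp. Whenever there is a cost, removing it requires $\rho^{-1+o(1)}$ states, while $O(\ln^3(1/\rho))$ suffice without reversibility. For the symmetric SPL at a fixed resolution there is no first-order cost, for any known effectiveness $p\in(1/2,1)$. As the resolution grows, however, a reversible automaton that starts in equilibrium and asks one query per step cannot search at the Shannon rate.**

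***Index Terms*—Controlled random walk, entropy production, learning automata, nonstationary environments, stochastic point location, time reversibility.**

## I. Introduction

A learner in a changing environment must hold a correct answer against noise, and must also abandon it quickly once it becomes wrong. Yazidi, Granmo, Oommen, and Goodwin [1] met these demands, for the stochastic point location (SPL) problem, with a random walk on a binary tree. They regarded the use of time reversibility as their most important contribution, and proposed extending it to general trees and to learning automata (LA) at large. This paper determines what that design principle can achieve when the task is to identify a slowly switching environment from a finite, known family.

1) *The SPL problem:* An unknown point lies in one of $N$ cells of an interval. The learner names a cell boundary, and an Oracle reports on which side the point lies. The report is correct with probability $p=1-q>1/2$. The hierarchical scheme of [1] is proved to converge when $p$ exceeds the golden ratio conjugate.

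2) *Why reversibility matters:* Detailed balance gives the stationary law in product form, however large the automaton is. It holds for every walk on a line or a tree [19]. It also forbids one-way resets, on which classical change detectors rely. We ask how much accuracy is lost as a result.

3) *The answer:* For a reversible automaton of moderate size, a divergence $R$ takes the place of the Kullback–Leibler divergence $D$. Theorem 1 shows that $D/e\le R\le D$ and characterizes equality. Theorem 2, the main result, gives the optimal error to first order for every state budget above a polylogarithmic minimum. Both assume finite alphabets and positive response probabilities.

4) *Why size helps:* A switch leaves the automaton out of equilibrium. A large automaton can store this disequilibrium, as in a battery, and later spend it to imitate an irreversible detector. Our lower bound shows that no other use of the states does better.

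5) *Consequences for the SPL:* Section VI treats a fixed resolution, where the price depends on the symmetry of the Oracle. It then treats a growing resolution, where search from equilibrium falls short of the Shannon rate.

## II. Prior Art and Existing Solutions

The closest earlier work falls into four groups.

1) Oommen [2] solved the SPL by a walk on a discretized line. Backtracking walks on a search tree were used for noisy search by Feige *et al.* [3], and for tracking in [1]. For a fixed target and a fixed error probability, $(1+o(1))\ln N/C$ queries suffice, where $C=\ln2+p\ln p+q\ln q$ [4], [5].

2) Tsetlin [6] introduced counter automata and studied them in Markovian switching environments. Hellman and Cover [7] found the least error of a finite automaton testing two fixed hypotheses. Birth-and-death chains approach their bound, so reversibility costs nothing there. Later work is surveyed in [8].

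3) Page's cumulative sum (CUSUM) rule [9] detects a change with asymptotically minimal delay [10]. Khasminskii and Zeitouni [11] showed that, for uncontrolled observations, the optimal filter of a slowly switching chain has error asymptotic to $\rho\ln(1/\rho)\sum w_{ab}/D_{ab}$. This is the endpoint $\gamma=1$ of our formula. Sliding windows are compared with the same benchmark in [12].

4) Stochastic thermodynamics measures the irreversibility of a sensor by its entropy production [13]. Barato *et al.* [14] observed that a changing signal can itself pay for learning. Harvey *et al.* [15] bounded the variance of an estimate of a constant signal in terms of dissipation.

To our knowledge, neither the optimal tracking error under detailed balance nor its dependence on the number of states has been determined before.

## III. Time Reversible Learning Automata

### A. Prior and New Mathematical Tools Used

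We borrow the counters of [6], the spread argument of [7], and the CUSUM statistic. We also use the Cauchy–Schwarz bound on probability currents by entropy production [16], and Bennett's idea of driving a computation along an energy gradient [17]. The new tools are the divergence $R$, its dual inequality, and a reversible battery that is recharged by the switches.

### B. The Model

There are finitely many environments (at least two), actions $x$, and responses $y$. An *outcome* is a pair $z=(x,y)$, and $W_a(z)$ is the probability of response $y$ to action $x$ in environment $a$. We assume throughout that every $W_a(z)$ is positive and that $W_a\ne W_b$ for $a\ne b$. Put $\Lambda=\max W_b(z)/W_a(z)$.

An *automaton* has finitely many states. In state $s$ it displays an estimate $d(s)$, draws an action, receives the response, and draws its next state $t$. Its transition matrix in environment $a$ is
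$$P_a(s,t)=\sum_z k(s,z,t)W_a(z),\qquad k(s,z,t)=\Pr(x\mid s)\Pr(t\mid s,z).$$
We require $P_a$ to be irreducible, a property that does not depend on $a$. Its stationary law is $\pi_a$.

*Definition 1:* The automaton is *reversible* if $\pi_a(s)P_a(s,t)=\pi_a(t)P_a(t,s)$ for all $a,s,t$.

The environment $\theta_n$ is an autonomous Markov chain with transition matrix $I+\rho Q$, where $Q$ is an irreducible generator with stationary law $\alpha$. The state $s_{n+1}$ is drawn from $P_{\theta_n}(s_n,\cdot)$. The design of the automaton may depend on $W$, $Q$, and $\rho$. Write
$$w_{ab}=\alpha_aQ_{ab},\qquad \ell=\ln(1/\rho).$$

Let $\mu_a(s)$ be the stationary probability that $(\theta_n,s_n)=(a,s)$. The *error* $\mathcal E$ is the stationary probability that $d(s_n)\ne\theta_n$. The *entropy production* is
$$\mathcal H=\sum_a\sum_{s,t}\mu_a(s)P_a(s,t)\ln\frac{\mu_a(s)P_a(s,t)}{\mu_a(t)P_a(t,s)}.$$
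Each inner sum is nonnegative.

Unless stated otherwise, limits are taken as $\rho\to0$ with $W$ and $Q$ fixed. The letter $K$ denotes constants that do not depend on $\rho$ or on the automaton. For a measure $\nu$ we write $\nu[f]=\sum_s\nu(s)f(s)$.

### C. The Reversible Divergence

Fix $a\ne b$ and put $L_z=W_b(z)/W_a(z)$. Let
$$D(x)=\sum_yW_b(x,y)\ln L_{(x,y)},\qquad D_{ab}=\max_xD(x),$$
and let $x_{ab}$ be a maximizing action.

*Definition 2:* A *pairing* is a nonnegative matrix $G(z,z')$ whose row $z=(x,y)$ sums to $\sigma(x)W_a(z)$, for some probability vector $\sigma$ on the actions. The *reversible divergence* is
$$R_{ab}=\max_G\Phi(G),\qquad \Phi(G)=\sum_{z,z'}L_z\,G(z,z')\ln\frac{G(z',z)}{G(z,z')}.\tag{1}$$

A term is $0$ if $G(z,z')=0$, and is $-\infty$ if only $G(z',z)=0$. The function $\Phi$ is concave, upper semicontinuous, and positively homogeneous, and the maximum is attained. One may read $G(z,z')$ as the probability, under $a$, of a move that is triggered by $z$ and can be undone by $z'$.

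***Theorem 1:*** We have $D_{ab}/e\le R_{ab}\le D_{ab}$, and the constant $e$ cannot be improved. Moreover, $R_{ab}=D_{ab}$ if and only if, for some $\sigma$ supported on the maximizers of $D(x)$, the law of $\ln L$ under $\sigma W_b$ equals the law of $-\ln L$ under $\sigma W_a$.

*Proof:* a) *Upper bound and equality:* Both $F(z,z')=L_zG(z,z')$ and the transpose $G^{\mathsf T}$ are probability distributions, and
$$\Phi(G)=\sum_x\sigma(x)D(x)-\mathrm{KL}(F\,\|\,G^{\mathsf T}).$$
Hence $R_{ab}\le D_{ab}$. Equality requires that $\sigma$ be supported on maximizers and that $F=G^{\mathsf T}$. In that case $L_zL_{z'}=1$ on the support of $F$, and the marginals of $F$ are $\sigma W_b$ and $\sigma W_a$. This gives the stated symmetry.

Conversely, let $A=\sigma W_a$ and $A_l=A\{z:L_z=l\}$. The symmetry says that $lA_l=A_{1/l}$. On the support of $A$, put $G(z,z')=A(z)A(z')/A_{L_{z'}}$ when $L_zL_{z'}=1$, and let all other entries be zero. This is a pairing with $F=G^{\mathsf T}$.

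b) *Lower bound:* Let $c(L)=1/e+(1-1/e)L$. On the outcomes of $x_{ab}$, take $G(z,z')=W_a(z)W_a(z')c(L_{z'})$. Since $E_a\,c(L)=1$, this is a pairing, and
$$\Phi(G)=E_a[(L-c(L))\ln c(L)]=\tfrac1e\,E_a[(L-1)\ln c(L)].$$

The identric mean $I(L)=\exp\int_0^1\ln(1-r+rL)\,dr$ is concave, being a geometric mean of affine functions. It satisfies $I(0)=1/e$ and $I(1)=1$, so $c$ is its chord. Thus $c\le I$ on $[0,1]$ and $c\ge I$ on $[1,\infty)$. Therefore
$$(L-1)\ln c(L)\ge(L-1)\ln I(L)=L\ln L-L+1,$$
and the right side has mean $D_{ab}$.

c) *Sharpness:* Take one action and responses $0,1$, with $W_a(1)=\epsilon$ and $W_b(1)=\epsilon^2$. Then $D_{ab}\sim\epsilon$ as $\epsilon\to0$. With $u=G(0,1)$ and $v=G(1,0)\le\epsilon$,
$$\Phi(G)=((1+\epsilon)u-\epsilon v)\ln(v/u).$$
This is nonpositive if $v\le u$. Otherwise it is at most $(1+\epsilon)u\ln(v/u)\le(1+\epsilon)\epsilon/e$. ∎

### D. The Main Result

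For $0\le\gamma\le1$, define
$$\Gamma(\gamma)=\sum_{a\ne b}w_{ab}\left(\frac{1-\gamma}{R_{ab}}+\frac{\gamma}{D_{ab}}\right).$$

***Theorem 2:*** In the model of Section III-B there is an exponent $J$, depending only on $W$, with the following property. Let $S=S(\rho)\ge\ell^J$, and suppose that $\min\{1,(\ln S)/\ell\}\to\gamma$. Then the infimum of $\mathcal E$ over reversible automata with at most $S$ states is
$$(1+o(1))\,\Gamma(\gamma)\,\rho\ell.\tag{2}$$
The infimum over all automata, of any size, with $\mathcal H\le\rho S$ is also given by (2).

Section IV proves the lower bound and Section V the upper bound.

## IV. The Limit on Every Reversible Scheme

### A. Two Lemmas

*Lemma 1:* Fix $a\ne b$. There is a function $\chi:\mathbb R\to[-K,\infty)$ with $\chi(r)=-e^r\chi(-r)$ such that, for every automaton, every state $s$, and all real numbers $r_t$,
$$\sum_tP_b(s,t)r_t\le D_{ab}+\sum_tP_a(s,t)(e^{r_t}-1),\tag{3}$$
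$$\sum_tP_b(s,t)r_t\le R_{ab}+\sum_tP_a(s,t)\chi(r_t).\tag{4}$$

*Proof:* For (3), multiply the inequality $r_tL_z\le(L_z\ln L_z-L_z+1)+(e^{r_t}-1)$ by $k(s,z,t)W_a(z)$ and sum.

For (4), note that diagonal entries do not affect $\Phi$. The row constraints in (1) may therefore be relaxed to "at most." The relaxed program is strictly feasible, so it has Lagrange multipliers $\psi_z\ge0$. For all $G\ge0$ and all $\sigma$, these satisfy
$$\Phi(G)-\sum_{z,z'}\psi_zG(z,z')+\sum_z\sigma(x)W_a(z)\psi_z\le R_{ab}.$$
Taking $G=0$ gives $\sum_yW_a(x,y)\psi_{(x,y)}\le R_{ab}$ for every $x$. Scaling $G$ gives $\Phi(G)\le\sum\psi_zG(z,z')$. Apply this to the matrix whose only nonzero entries are $G(z,z')=1$ and $G(z',z)=e^r$:
$$rL_z-\psi_z\le e^r(rL_{z'}+\psi_{z'}).\tag{5}$$
This also holds for $z=z'$, since $r(1-e^r)\le0$.

Define $\chi(r)=\max_z(rL_z-\psi_z)$ for $r>0$, $\chi(0)=0$, and $\chi(r)=-e^r\chi(-r)$ for $r<0$. Then $\chi(r)\ge-\max\psi_z$ for $r>0$, and $\chi(r)\ge-\Lambda|r|e^r\ge-\Lambda$ for $r<0$. Furthermore, $rL_z\le\psi_z+\chi(r)$ for all $r$, the case $r<0$ being (5). Multiplying and summing as before gives (4). ∎

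*Lemma 2:* A reversible automaton with $S$ states has $\mathcal H\le K\rho S$.

*Proof:* Put $\mu'_a=\mu_aP_a$. Stationarity reads $\mu_b=\mu'_b+\rho\sum_aQ_{ab}\mu'_a$. In particular, for every automaton and small $\rho$,
$$\mu'_a\le(1+K\rho)\mu_a\le2\mu_a.\tag{6}$$
Let $\phi_a=\ln(\mu_a/\pi_a)$. Reversibility and stationarity give
$$\mathcal H=\sum_a(\mu_a-\mu'_a)[\phi_a]=\rho\sum_{a\ne b}Q_{ab}\,\mu'_a\!\left[\ln\frac{\mu_b}{\mu_a}+\ln\frac{\pi_a}{\pi_b}\right].$$
By (6), $\mu'_a[\ln(\mu_b/\mu_a)]\le\mu'_a[\mu_b/\mu_a]\le2$. By detailed balance, $\ln(\pi_a/\pi_b)$ changes by at most $2\ln\Lambda$ across a transition. It is nonpositive at some state, so it never exceeds $2S\ln\Lambda$. ∎

### B. The Lower Bound

***Theorem 3:*** For any automaton, reversible or not, let $M=\max\{1,\min\{1/\mathcal H,1/\rho\}\}$. For all small $\rho$,
$$\mathcal E\ge\rho\sum_{a\ne b}w_{ab}\left(\frac{\ln M}{R_{ab}}+\frac{\ell-\ln M}{D_{ab}}\right)-K\rho\sqrt\ell .$$

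After a switch, the automaton must reach states whose probability under the old environment was about $\rho$. We show that it gains the first $\ln M$ units of this improbability at speed at most $R_{ab}$, and the rest at speed at most $D_{ab}$.

*Proof:* We may assume that $\mathcal E\le\rho\ell^2$.

a) *Reduction to a delay:* Fix $a\ne b$ and put $\nu=\mu_a/\alpha_a$. Immediately after a switch from $a$ to $b$, the state $s_0$ has law $\nu P_a$. Run $P_b$ from $s_0$. Let $\tau$ be the first time at which the estimate is $b$, truncated at $\lceil\ell^2\rceil$, and let $T=T_{ab}=E\tau$.

Every step before $\tau$ is an error unless another switch has occurred. Hence
$$\mathcal E\ge(1-K\rho\ell^2)\,\rho\sum_{a\ne b}w_{ab}T_{ab}.$$
It suffices to show that $T\ge(\ln M)/R_{ab}+(\ell-\ln M)/D_{ab}-K\sqrt\ell$. We may therefore assume that $T\le\ell/R_{ab}$.

b) *The occupation density:* Let $\nu(s)f(s)$ be the expected number of visits to $s$ before $\tau$. Let $\zeta$ be the law of $s_\tau$, and put $g=1+f+\zeta/\nu$. Then $\nu[f]=T$ and $\nu[g-f]=2$. For any function $u$,
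$$\Delta(u):=Eu(s_\tau)-Eu(s_0)=\sum_{s,t}\nu(s)f(s)P_b(s,t)(u(t)-u(s)).\tag{7}$$

We claim that
$$E\ln g(s_0)=O(\ln\ell),\qquad\Pr\{\ln g(s_\tau)\ge\ell-3\ln\ell\}=1-O(1/\ell).\tag{8}$$
The first estimate follows from (6) and Jensen's inequality. For the second, note that $\zeta\le g\nu$ and $\nu\{d=b\}\le K\rho\ell^2$. Hence $\zeta\{d=b,\ g<1/(\rho\ell^3)\}\le K/\ell$. Also $\zeta\{d\ne b\}\le T/\ell^2\le K/\ell$.

Below, $c_{st}=\nu(s)P_a(s,t)$.

c) *The low range:* Put $h=\min(g,M)$, $u=\ln h$, $f_1=\min(f,M)$, and $T_1=\nu[f_1]$. We show that
$$\ln M-O(\ln\ell)\le\Delta(u)\le R_{ab}T_1+K\sqrt\ell.\tag{9}$$
The left inequality follows from (8). The right one is trivial if $M=1$, so assume $M>1$. Then $M\mathcal H\le1$.

Where $f>M$, the function $u$ is at its maximum. Replacing $f$ by $f_1$ in (7) can thus only increase the sum. Now apply (4), and use $\chi\ge-K$ and $0\le h-f_1\le g-f$. This yields
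$$\Delta(u)\le R_{ab}T_1+K+\sum_{s,t}c_{st}A_{st},\qquad A_{st}=h(s)\,\chi\!\left(\ln\frac{h(t)}{h(s)}\right).$$

The functional equation of $\chi$ gives $A_{ts}=-A_{st}$. Since $A_{st}\ge-Kh(s)$, we also have $A_{st}\le Kh(t)$. Thus $A_{st}^2\le KM(h(s)+h(t))$. By antisymmetry and the Cauchy–Schwarz inequality,
$$\Big(2\sum c_{st}A_{st}\Big)^2\le\sum\frac{(c_{st}-c_{ts})^2}{c_{st}+c_{ts}}\cdot\sum(c_{st}+c_{ts})A_{st}^2 .$$
The first factor is at most $\mathcal H/\alpha_a$, because $(c-c')^2/(c+c')\le\frac12(c-c')\ln(c/c')$. The second is at most $KM(T+2)$, by (6). This proves (9).

d) *The high range:* Now put $M'=M\ell$, $h=\max(g,M')$, and $u=\ln(h/M')$. Fix $s$ and write $r_t=u(t)-u(s)$.

If $g(s)\le M'/\Lambda$, then $r_t\ge0$, and
$$f(s)P_b(s,t)r_t\le M'P_a(s,t)r_t\le P_a(s,t)(h(t)-h(s)).$$
If $g(s)>M'/\Lambda$, we apply (3) together with
$$f(s)(e^{r_t}-1)\le g(s)(e^{r_t}-1)+g(s)-f(s)\le h(t)-h(s)+g(s)-f(s).$$
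The last step holds because either $g(s)=h(s)$ or $r_t\ge0$.

Let $T_2$ be the sum of $\nu(s)f(s)$ over the states with $g(s)>M'/\Lambda$. Summing the two cases gives
$$\Delta(u)\le D_{ab}T_2+2+(\nu P_a-\nu)[h-M'].$$
Since $0\le h-M'\le g$, the last term is at most $K\rho(T+2)$ by (6). With (8) we obtain
$$\ell-\ln M-O(\ln\ell)\le D_{ab}T_2.\tag{10}$$

e) *Adding the two ranges:* By Markov's inequality,
$$T_1\le T-T_2+M\,\nu\{g>M'/\Lambda\}\le T-T_2+\Lambda(T+2)/\ell.$$
Thus $T\ge T_1+T_2-K$, and (9) and (10) complete the proof. ∎

The bound is nondecreasing in $M$, because $R_{ab}\le D_{ab}$. By Lemma 2, both classes of automata in Theorem 2 have $\ln M\ge(1-\gamma-o(1))\ell$. This proves the lower bound in (2).

## V. Solution: Merging Reversible Counters and Cumulative Sums

Fix $\beta\in[0,1)$ and a small $\eta>0$. Constants in this section may depend on both. Put $m=\lceil\sqrt\ell\rceil$.

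The automaton keeps a slow, reliable estimate and a quick, less reliable one. When they disagree, a bank of counters gathers $(1-\beta)\ell$ units of evidence at rate $R_{ab}$. The bank then starts a CUSUM test, which gathers the remaining $\beta\ell$ units at rate $D_{ab}$. In a fixed environment the test runs only a fraction $\rho^{1-\beta}$ of the time. A battery good for about $\rho^{-\beta}$ steps therefore lasts until the next switch.

### A. Definitions

**Moves.** A move with *label* $z$ and *coefficient* $\kappa$ is a transition made with probability $\kappa W_\theta(z)$ in environment $\theta$. A *blind* move is made with probability $\kappa$. It is obtained by giving the same coefficient to all responses of one action.

The *load* of a state is $\sum_x\max_y\kappa(x,y)$, where $\kappa(z)$ is the total coefficient of its outgoing moves with label $z$. If all loads are at most one, the moves define an automaton. It chooses $x$ with probability at least $\max_y\kappa(x,y)$, and stays in place when no move is made.

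**Components.** A state is a tuple of components, and each move changes one of them. Moves come in opposite pairs. A pair may be enabled by a condition on the *other* components. If every pair satisfies detailed balance for some weights on its own component, then the product of these weights satisfies detailed balance for the whole automaton.

**Ramps.** For each $a$, take a word in which each outcome $z$ occurs $\lfloor n_0W_a(z)\rfloor$ times. Let $n_a$ be its length, and extend it periodically to $z_1,z_2,\dots$. Since $W_\theta\ne W_a$, a large constant $n_0$ gives
$$\sum_{i=1}^{n_a}\ln\frac{W_\theta(z_i)}{W_a(z_i)}\le-3\qquad\text{for all }\theta\ne a.$$

An *$a$-ramp* with *tilt* $\lambda\in[1,2]$ is a path $0,1,\dots,n$ from its *base* to its *tip*. The move $i-1\to i$ has label $z_i$ and coefficient $\eta/W_a(z_i)$. The opposite move is blind, with coefficient $\eta e^{-\lambda/n_a}$. Over one period, the stationary weight is multiplied by at least $e$ under $a$, and by at most $1/e$ under every other environment.

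**Stars.** A *star* of radius $n$ has one $a$-ramp of length $n$ and tilt $1$ for each $a$, with the bases identified as its center. Its estimate is $a$ on the $a$-ramp, and is arbitrary at the center.

*Lemma 3:* Consider a reversible chain on $n$ states, a state $o$, and a constant $c>0$. Suppose that each state $s$ has a path $s=s_0,s_1,\dots$ to $o$ with $P(s_i,s_{i+1})\ge c$ and $\pi(s_i)\ge ce^{ci}\pi(s)$. Then, from any start, the hitting time of $o$ has mean at most $Kn$, where $K$ depends only on $c$. It exceeds $j\lceil2Kn\rceil$ with probability at most $2^{-j}$. Started at $o$, the chain lies in a set $A$ at any given time with probability at most $\pi(A)/\pi(o)$.

*Proof:* Give each edge the conductance $\pi(s)P(s,t)$. Starting from $s$, the expected number of visits to $s$ before hitting $o$ equals $\pi(s)$ times the effective resistance between $s$ and $o$ [18, Ch. 9]. From any other start it is no larger. The resistance is at most that of the given path, so the number is at most $\sum_ic^{-2}e^{-ci}$. Summing over $s$ bounds the mean. The tail bound follows from Markov's inequality and the Markov property. The last claim holds because the point mass at $o$ is at most $\pi/\pi(o)$. ∎

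The lemma applies to a star under $\theta$, with $o$ the tip of the $\theta$-ramp. There $\pi(o)\ge1/K$, and the mass at distance at least $j$ from $o$ is at most $Ke^{-j/K}$.

### B. Structure of the State Space

1) *The quick star* has radius $m$. Its estimate is denoted by $\hat b$.

2) *The slow star* has radius $\lceil K_0\ell\rceil$. Its estimate is denoted by $\hat a$. We take $K_0>3/\min R_{ab}$, and large enough that wrong estimates have stationary mass at most $\rho^8$.

3) *The banks:* There is one bank for each ordered pair $a\ne b$. Take an optimal $G$ in (1). An unordered pair $i=\{z,z'\}$ contributes $\delta_iv_i$ to $\Phi(G)$, where
$$\delta_i=L_zG(z,z')-L_{z'}G(z',z),\qquad v_i=\ln\frac{G(z',z)}{G(z,z')}.$$
Keep the pairs whose contribution is positive, ordered so that $\delta_i,v_i>0$. Then $\sum_i\delta_iv_i\ge R_{ab}$.

   The bank has one counter for each kept pair, with range $0,\dots,N_i+m$, where $N_i=\lceil(1-\beta)\ell\delta_i/R_{ab}\rceil$. The bank is *armed* when every counter exceeds its $N_i$.

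4) *The battery:* Choose $J_0\ge1$, depending only on $W$, so that the components above have at most $\ell^{J_0}$ joint states for small $\rho$. Put
$$B=\lceil\rho^{-\beta}\ell^{J_0+2}\rceil,\qquad h=\ln(B\ell^2),\qquad n_*=\lceil8\ell(B+4)\max_an_a\rceil.$$
The battery is a single component. It is the disjoint union of a *hub*, which is a star of radius $n_*$, and one *petal* for each $a$. Petal $a$ consists of:
   - a *staircase* of states $(j,u)$, where $0\le j\le B$ and $u\in[0,h)$ is a multiple of $1/m$;
   - an *alarm* state;
   - an *exit ramp*, which is an $a$-ramp of length $n_*$ and tilt $\lambda_a=1+8\ell(B+4)n_a/n_*$.

The automaton displays $\hat b$ when the battery is in an alarm state, and $\hat a$ otherwise. For small $\rho$ it has at most $\rho^{-\beta}\ell^{2J_0+4}$ states.

### C. Mapping Responses to Transitions

All ramp moves are always enabled.

Counter $i$ of bank $(a,b)$ moves up with label $z$ and coefficient $\eta G(z,z')/W_a(z)$. It moves down with label $z'$ and coefficient $\eta G(z',z)/W_a(z')$. These moves are always enabled. Each edge within $\{0,\dots,N_i\}$ also carries a *fast* copy of them, in which $\eta$ is replaced by a number $\omega$ fixed below. The fast copy is enabled when $(\hat a,\hat b)=(a,b)$.

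Under $a$, the counter has weights $e^{-v_in}$. The stationary probability that the bank is armed is therefore at most
$$\exp\Big(-\sum_iv_iN_i\Big)\le\rho^{1-\beta}.\tag{11}$$

Let $\xi_{ab}(y)$ be $\ln(W_b(x_{ab},y)/W_a(x_{ab},y))$ rounded down to a multiple of $1/m$. Table I lists the remaining moves.

**TABLE I. Forward Moves Attached to Petal $a$**

| Move | Transition | Label; coefficient | Enabled when |
|---|---|---|---|
| F1 | tip of the hub's $a$-ramp $\to(0,0)$ | blind; $\eta$ | $\hat a=a$ |
| F2 | for $j<B$: $(j,u)\to$ alarm if $u+\xi_{ab}(y)\ge h$, and otherwise $\to(j+1,\max\{0,u+\xi_{ab}(y)\})$ | $(x_{ab},y)$; $\omega$ | $\hat a=a$, $\hat b=b\ne a$, and bank $(a,b)$ is armed |
| F3 | $(j,u)\to$ tip of the exit ramp | blind; $\eta$ | $\hat a\ne a$ |
| F4 | alarm $\to$ tip of the exit ramp | blind; $\ell^{-2}$ | always |
| F5 | base of the exit ramp $\to$ center of the hub | blind; $\eta$ | $\hat a\ne a$ |

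Give rank $0$ to the tip of the hub's $a$-ramp, rank $j+1$ to $(j,u)$, rank $B+2$ to the alarm, and rank $B+3$ to the tip of the exit ramp. Every forward move has an opposite *backward* move with the same label and condition. For F1–F4, its coefficient is the forward one times $\rho^{8r}$, where $r\ge1$ is the increase in rank. For F5 the factor is $\rho^8$. At any step, the total probability of a backward move is at most $\rho^7$.

**Reversibility.** Fix $\theta$. Give the hub its star weights, with weight $1$ at the center, and let $V_a$ be the weight of the tip of its $a$-ramp. Give weight $V_a\rho^{-8r}$ to the states of rank $r$ in petal $a$. Give the exit ramp its ramp weights, with $\rho^8$ at the base. The two prescriptions agree at the tip of the exit ramp, since
$$\rho^8e^{(\lambda_a-1)n_*/n_a}V_a=\rho^{-8(B+3)}V_a.$$
Every pair of moves now satisfies detailed balance. The automaton is irreducible, because the stars and banks move freely and every battery move is enabled for some position of theirs.

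**Loads.** In any state, either the fast moves of one bank, or one family of F2 moves, or neither is available. Their load is at most $\omega$. All other moves have total load at most $K_1\eta$, where $K_1$ depends only on $W$. We set $\omega=1-K_1\eta$, with $\eta$ so small that $\omega\ge1/2$.

### D. Analysis of Solution

*Proof of the upper bound in Theorem 2:* A *sojourn* is a maximal time interval with a constant environment. Steps are counted from its start. Given the sequence of environments, the sojourn lengths are independent and geometric, with means of order $1/\rho$. We may continue the run past the end of a sojourn with the same transition matrix, so that the length is independent of the run.

The error $\mathcal E$ is the sum, over $a\ne b$, of $\rho w_{ab}$ times the expected number of errors in a $b$-sojourn entered from $a$. We show that this number is at most $t_{ab}+o(\ell)$, where
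$$t_{ab}=\frac\ell\omega\left(\frac{1-\beta}{R_{ab}}+\frac\beta{D_{ab}}\right).$$

a) *Regular sojourns:* Call a sojourn *regular* if it contains no backward move and $\hat a$ is correct from step $\ell^3$ onward. By Lemma 3, from any initial state, a sojourn is irregular with probability $O(\rho^6)$. Its length has second moment $O(\rho^{-2})$. By the Cauchy–Schwarz inequality, irregular sojourns contribute $o(1)$ expected errors.

b) *Battery use and false alarms:* Consider an $a$-sojourn with any initial state. The two stars and any one bank $(a,b)$ form a reversible chain of their own. Lemma 3 applies to it, with $o$ the state in which both stars are at the correct tip and all counters are zero. Here $\pi(o)\ge1/K$. By (11), the expected number of F2 moves in petal $a$ is at most
$$K(\ell^{J_0}+\rho^{-\beta})\le B/\ell.\tag{12}$$

Call such a move *deceptive* if its increment $\xi$, added to those of some number of immediately following F2 moves of petal $a$, reaches $h$. Under $a$, each increment has conditional mean $Ee^\xi\le1$. By the maximal inequality for nonnegative supermartingales, each move is deceptive with conditional probability at most $e^{-h}$. The expected number of deceptive moves is thus at most $\ell^{-3}$.

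Every forward passage from $(0,0)$ to the alarm contains a deceptive move, namely its last move from a state with $u=0$.

c) *Recharging:* From any initial state, an $a$-sojourn ends with the battery in petal $a$, except with probability $O(\rho n_*)=O(\rho^{(1-\beta)/2})$.

To see this, freeze $\hat a$ at $a$ from step $\ell^3$ onward and delete the backward moves. This changes nothing in a regular sojourn. The battery can then neither leave petal $a$ nor enter another petal. It leaves the staircase or alarm of another petal in mean time $O(\ell^2)$. By Lemma 3, it reaches the base of that petal's exit ramp in mean time $O(n_*)$, and each visit there triggers F5 with probability $\eta$. In the same way, it crosses the hub and makes the move F1 in mean time $O(n_*)$. Since $n_*>\ell^3$, the total mean time is $O(n_*)$, and the sojourn ends earlier with probability $O(\rho n_*)$.

d) *The state at a switch:* Consider a switch from $a$ to $b$. Applying c) to the sojourn before the $a$-sojourn shows that, with probability $1-o(1)$, the $a$-sojourn began with the battery in another petal.

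If the $a$-sojourn is also regular, the battery needs more than $\ell^3$ steps to reach petal $a$. It enters at $(0,0)$, and can then leave the staircase only by an alarm. By b), c), Markov's inequality, and Lemma 3, the following hold at the switch with probability $1-o(1)$:

- the battery is on the staircase of petal $a$, with $j\le B/2$;
- the slow star is within distance $m$ of the tip of its $a$-ramp.

e) *Detection:* Start the $b$-sojourn from such a state. By the choice of $K_0$, we have $\hat a=a$ for at least the first $t_{ab}+\ell/(2R_{ab})$ steps. Each of the following holds with probability $1-o(1)$.

1) The quick star reaches its correct tip within $\ell^{3/4}$ steps, and $\hat b=b$ from then until step $\ell^4$. This follows from Lemma 3.

2) Bank $(a,b)$ becomes armed by step $(1-\beta)\ell/(\omega R_{ab})+o(\ell)$ and stays armed throughout the detection. Indeed, while $(\hat a,\hat b)=(a,b)$, counter $i$ is a birth-and-death chain with drift at least $\omega\delta_i$ below $N_i$. By the martingale law of large numbers, it reaches $N_i$ within $N_i/(\omega\delta_i)+o(\ell)$ steps. Its weights under $b$ increase geometrically, so each of the remaining $m$ edges is crossed in mean time $O(1)$. From the top, it falls to $N_i$ within $\ell^2$ steps with probability at most $K\ell^2e^{-m/K}$.

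3) The alarm is reached by step $t_{ab}+o(\ell)$. Indeed, once the bank is armed, $u$ has bounded increments and drift at least $\omega(D_{ab}-1/m)$. The threshold is $h=\beta\ell+O(\ln\ell)$, and $j$ stays below $B$.

4) The alarm lasts at least $\ell^{3/2}$ steps.

f) *Errors outside alarms:* These require $\hat a\ne b$. Let $\tau$ be the time at which the slow star reaches its correct tip. By Lemma 3, $E\tau^2=O(\ell^2)$, and the expected number of such errors after $\tau$ is $o(1)$.

With probability $1-o(1)$, the events of d) and e) occur and $\tau\le\ell^{3/2}$. There are then at most $t_{ab}+o(\ell)$ such errors before $\tau$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(\ell)$.

g) *Errors during alarms:* These require $\hat b\ne b$. Up to step $\ell^4$, their expected number is at most $Km+K\ell^4e^{-m/K}=o(\ell)$.

After step $\ell^4$ we count every alarm step as an error. An alarm in progress at step $\ell^3$ contributes $o(1)$, since it ends with probability at least $\ell^{-2}$ per step. As long as the sojourn is regular, later alarms belong to petal $b$. Each has its own deceptive move, except for at most one if the sojourn began in petal $b$. An alarm lasts at most $\ell^2$ steps on average. By b) and c), these alarms contribute at most $\ell^2(\ell^{-3}+O(\rho^{(1-\beta)/2}))=o(1)$.

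h) *Conclusion:* We have shown that $\mathcal E\le(1+o(1))\Gamma(\beta)\rho\ell/\omega$. Put $J=2J_0+5$. Take $\beta=0$ if $\gamma=0$, and any $\beta<\gamma$ otherwise. For small $\rho$, the automaton has at most $S/\ell$ states, so Lemma 2 also gives $\mathcal H\le\rho S$. Letting $\eta\to0$ and $\beta\to\gamma$ proves Theorem 2. ∎

*Remark 1:* For comparison, an ordinary irreversible CUSUM attains $\Gamma(1)$ with $O(\ell^3)$ states. Keep the two stars. Replace the other components by one register $u$ and one alarm, with $h=\ell+3\ln\ell$. Apply F2, without $j$, whenever $\hat a\ne\hat b$. Reset $u$ to zero with probability $\eta$ when $\hat a=\hat b$, let F4 lead to $u=0$, and discard unreachable states.

Steps e) and f) then give a delay of $\ell/(\omega D_{ab})+o(\ell)$. For g), note that $\hat a$ is correct from step $\ell^3/2$ onward except with probability $O(\rho^6)$. The register visits zero between steps $\ell^3/2$ and $\ell^3$ with probability $1-o(\ell^{-2})$. The expected number of later deceptive moves is at most $Ke^{-h}/\rho=O(\ell^{-3})$.

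## VI. Consequences for Learning Automata and the SPL

### A. Comparison With Unrestricted Automata

By Theorem 3 and Remark 1, the least error of unrestricted automata is asymptotic to $\Gamma(1)\rho\ell$. We can now record the following.

1) *The price is at most $e$.* With $\ell^J$ states, reversibility multiplies the optimal error by $\Gamma(0)/\Gamma(1)\le e$. In the two-environment example of Theorem 1, $D_{ba}\sim\epsilon\ln(1/\epsilon)$. The switch from $a$ to $b$ therefore dominates both sums, and the ratio tends to $e$ as $\epsilon\to0$.

2) *Removing it takes exponentially more states.* Suppose that $R_{ab}<D_{ab}$ for some pair with $w_{ab}>0$. Then a reversible automaton needs $e^{(1-o(1))\ell}$ states to match the first-order error that an irreversible one attains with $O(\ell^3)$.

3) *The symmetric SPL pays nothing.* Fix $N$ and a known $p\in(1/2,1)$. At a boundary between cells $a$ and $b$ we have $\ln L=\pm\ln(p/q)$, and the symmetry of Theorem 1 holds. Hence $R_{ab}=D_{ab}=(2p-1)\ln(p/q)$. Reversible automata with $\ell^J$ states are optimal to first order for every such $p$, so the golden ratio condition is not inherent in reversibility.

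4) *A biased Oracle makes it pay.* Let the Oracle be correct with probability $p_1$ when the point is on the right, and $p_2$ when it is on the left, with $p_1,p_2\in(1/2,1)$. The symmetry requires $\Pr_b(L>1)=\Pr_a(L<1)$, that is, $p_1=p_2$. If $p_1\ne p_2$, then $R_{ab}<D_{ab}$ for all pairs and item 2) applies.

### B. Growing Resolution

The purpose of a hierarchy is to recover in time of order $\ln N$. We now let $N$ grow, and consider an automaton that has reached equilibrium before the point moves.

***Theorem 4:*** For each $p\in(1/2,1)$ there is a $\kappa\in(0,C)$ with the following property. Consider any automaton for the SPL on $N$ cells that asks one query per step. Suppose that $P_a$ is reversible for some cell $a$, and let $s_0$ have law $\pi_a$. If, for every target $b$ and every $n\ge T$, the estimate at step $n$ is correct with probability at least $1-\epsilon$, then
$$(C-\kappa)(T+2)\ge(1-\epsilon)\ln N-\ln2-2\ln(T+2).$$

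*Proof:* Let $b$ be uniform, and let $\tau$ be an independent time with $\Pr(\tau=T+i)=2^{-i}$ for $i\ge1$. Let $f_b(s)$ be the expected number of visits to $s$ before $\tau$ under $b$, and let $f$ be the average of the $f_b$. Then $\sum_sf(s)=T+2$. The measure $f_b$ dominates $\pi_a$. It also dominates the law of $s_\tau$ under $b$, because $\Pr(\tau=n)\le\Pr(\tau>n)$.

For $0<\beta\le1$, put $U_b=\ln(f_b/f)+\beta\ln(f/\pi_a)$. Jensen's and Fano's inequalities give
$$E[U_b(s_\tau)-U_b(s_0)]\ge I(b;s_\tau)-2\ln(T+2)\ge(1-\epsilon)\ln N-\ln2-2\ln(T+2).\tag{13}$$

We now compute the left side step by step. Let $r_s(b)=f_b(s)/(Nf(s))$ and $\bar W_s(z)=\sum_br_s(b)W_b(z)$. Let $r_s^z$ be the Bayes update of $r_s$ by $z$. With $H$ denoting entropy, put
$$F(s,z,t)=f(s)k(s,z,t)\bar W_s(z),\qquad\delta(s,z,t)=\ln2-H(\bar W_s(x,\cdot))+\mathrm{KL}(r_s^z\,\|\,r_t).$$
On a step $(s,z,t)$, the mean increment of $\ln(f_b/f)$ is $\mathrm{KL}(r_s^z\|r_s)-\mathrm{KL}(r_s^z\|r_t)$. Averaged over the response, the first term equals $C-\ln2+H(\bar W_s(x,\cdot))$. The left side of (13) is therefore
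$$C(T+2)-\sum_{s,z,t}F(s,z,t)\left(\delta(s,z,t)-\beta\ln\frac{f(t)\pi_a(s)}{f(s)\pi_a(t)}\right).\tag{14}$$

We claim that $\delta(s,z,t)+\delta(t,z',s)\ge\delta_0$ for some $\delta_0>0$ depending only on $p$. Group the targets into at most four classes according to their correct answers to the two queries. Grouping commutes with the Bayes updates and does not increase the sum. The sum then becomes one of finitely many lower semicontinuous functions on a compact set, so it suffices to show that it never vanishes.

If it vanished, both responses would be uniform, and we would have $r_t(b)=2W_b(z)r_s(b)$ and $r_s(b)=2W_b(z')r_t(b)$ for every class $b$. Then $4W_b(z)W_b(z')=1$ for some class. This is impossible, since $4p^2>1>4pq>4q^2$. The claim follows.

Consider an edge $\{s,t\}$, with total flows $F=\sum_zF(s,z,t)$ and $F'=\sum_zF(t,z,s)$. By the claim, in at least one direction every label has $\delta\ge\delta_0/2$. By detailed balance, the logarithm in (14) differs from $\ln(F'/F)$ by at most $2\ln\Lambda$, where $\Lambda=p/q$. The edge thus contributes to the sum in (14) at least
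$$\tfrac12\delta_0\min(F,F')+\beta|F-F'|\big(|\ln(F/F')|-2\ln\Lambda\big).$$

If one flow is at least $e\Lambda^2$ times the other, this is at least $\beta(F+F')/3$. Otherwise it is at least
$$\left(\frac{\delta_0}{2(1+e\Lambda^2)}-2\beta\ln\Lambda\right)(F+F').$$
A self-loop contributes at least $\delta_0/2$ times its flow. For small $\beta$, the sum in (14) is therefore at least $\kappa(T+2)$, with $\kappa>0$ depending only on $p$. Together with (13), this proves the theorem. ∎

*Remark 2:* For small $\epsilon$, Theorem 4 places such automata a constant factor behind the algorithms of [4] and [5], whatever their size or data structure. The scheme of [1] asks three queries per move, so Theorem 4 does not cover it literally. Theorems 2 and 3 do cover it, if a triple of queries is regarded as one action.

## VII. Conclusion

For a finite, known family of slowly switching environments with positive response probabilities, this paper has established the following.

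1) The optimal error of reversible automata is given to first order by (2), for every state budget above a polylogarithmic minimum. The same formula gives the trade-off between error and entropy production for arbitrary automata.
2) The price of reversibility is at most the factor $e$, which is sharp. It vanishes exactly when, for every possible switch, the log-likelihood ratio has the symmetry of Theorem 1.
3) When the price is positive, removing it requires exponentially more states than an irreversible automaton needs.

For the SPL with growing resolution, we have also shown that reversible search from equilibrium, with one query per step, is strictly slower than the Shannon rate.

The results are asymptotic, and we report no simulations. The exponent $J$ grows with the number of environments, so the construction is not proposed as a practical scheme. We have not determined the best constant in Theorem 4. Extensions to unknown response laws, and to automata judged by the penalties of their actions, also remain open.
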